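# When Everyone Replays Yesterday: Local Stability of Receding Horizon Bidding in Fluid Advertising Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A receding horizon bidder re-solves a linear program $K$ times a day, using the part of yesterday's auction log that lies after the current time. If a platform gives this bidder to every advertiser, the log is itself an output of the algorithm. We ask whether the resulting day-to-day loop is stable. We answer for smooth fluid markets near a regular equilibrium, with i.i.d. traffic and with budgets enforced at billing reports.

We find the exact spectrum of the loop. As $K\to\infty$, an eigenvalue $a$ of the best-response Jacobian produces the daily growth factor $|a|/(1-\operatorname{Re}a)_+$ in place of $|a|$. For $n$ identical budget-constrained advertisers with independent uniform values, the factor moves from $(n-1)/n$ to $n-1$. Re-solving every 15 minutes is already unstable for $8\le n\le40$.

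The effect is not specific to one controller. No smooth one-day-memory rule with bounded gain and vanishing budget error is both optimal on a repeated day and stable in two simple test markets. In contrast, discarding the log's time stamps gives stability for every $K$ whenever daily best response is stable.

## KEYWORDS

Bid optimization, receding horizon control, auction logs, pacing dynamics, simultaneous stabilization

## 1 INTRODUCTION

E-commerce platforms bid on behalf of their advertisers, subject to budgets and cost-per-action (CPA) constraints. The *Advertiser-first* strategy [3] does so with a receding horizon. Every 15 minutes, its Algorithm 1 takes the previous day's log and deletes the records stamped earlier than the current time. It then solves a linear program (LP) on the rest, given the consumption so far. The dual solution sets the bids, and a tracking controller corrects them between solves.

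### 1.1 Overview

The analysis and experiments in [3] hold winning prices fixed. On a platform, those prices are the bids of other campaigns running the same algorithm. A correction made at 8 p.m. today therefore becomes everybody's forecast for 8 p.m. tomorrow. This raises three questions.

- **(Q1) Stability.** Does re-solving within the day help or hurt convergence across days?
- **(Q2) Tracking.** If it hurts, can a better intraday controller remove the effect?
- **(Q3) Logs.** Can a different use of the logs remove it?

Existing theory gives reason for optimism. Afiouni and Kroer [1] prove convergence of best response, dual descent and stochastic pacing under uniform *own-spend dominance*. This condition says that each advertiser's spend is more sensitive to its own bid than to all rival bids together. In their logit model, having many comparable rivals guarantees it. Their dynamics use fixed spending targets. We show that the conclusion can reverse when the plan is rebuilt from the market's own log.

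### 1.2 Preview of Our Work and Contributions

All results are local and use the model of Section 2.

- **(a) An exact stability theory.** With any number of advertisers and CPA constraints, the spectrum reduces to one scalar equation (Section 3). As $K\to\infty$, the stability region for best-response eigenvalues changes from the unit disc to the inside of a parabola (Theorem 4.2). In a class of budget-only markets with own-spend dominance at equilibrium, the threshold is a spend elasticity of exactly 2 (Corollary 4.3). We also give an exact finite-$K$ test for real eigenvalues in $(1/2,1)$ (Theorem 4.4).
- **(b) An impossibility theorem.** Take any smooth rule whose only memory is yesterday's log, and which bids optimally when today repeats yesterday. If its gain is bounded and its budget error is small enough, it destabilizes one of two five-advertiser markets (Theorem 5.1).
- **(c) Two remedies.** Without time stamps, every additional re-solve improves a stable market's convergence rate or preserves it (Theorem 5.2). With time stamps, $n\ge3$ uniform advertisers and large $K$, a stabilizing average needs exactly $n$ days of logs. For $n\ge6$, equal weights fail at every fixed window length (Theorem 5.3).

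Section 6 treats the 15-minute cycle. Section 7 discusses related works, and Section 8 concludes.

## 2 PROBLEM FORMULATION

### 2.1 Notations

**Table 1: Notations**

| Notation | Description |
|---|---|
| $K$ | Number of equal slots in a day, with one solve per slot. |
| $\theta^d_{i,j}$ | Dual parameters of advertiser $i$ in slot $j$ of day $d$. |
| $p_1,\dots,p_L$ | Weights of the last $L$ daily logs, nonnegative with sum 1. In [3], $L=1$. |
| $\varphi(z)$ | $\sum_{h=1}^L p_hz^h$. |
| $\Pi$ | The averaging matrix $\mathbf 1\mathbf 1^\top/K$. |
| $\psi_K(w)$ | $w(w+1)\cdots(w+K-1)/K!$. |
| $\rho(\cdot)$ | Spectral radius. |

### 2.2 Problem of Interest

There are $n$ advertisers in second-price auctions, with $T$ i.i.d. impressions a day. Advertiser $i$ has budget $B_i$ and CPA limits $C_k$. With parameters $\theta_i=(\alpha,\beta_1,\beta_2,\dots)$, it uses the bid of [3, Eq. (9)]:
$$
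\frac{v+\sum_k\beta_kC_kg_k}{p^{\rm CTR}\,(\alpha+\sum_k\beta_k)}.
$$
Here $v$ is the impression's value, $g_k$ are its action values and $p^{\rm CTR}$ is its click-through rate.

Let $y$ be the winning price times $p^{\rm CTR}$, which depends on the rivals' parameters $\theta_{-i}$. Put $u=(y,\,y-C_1g_1,\,y-C_2g_2,\dots)$, and assume that $v$ and $u$ are integrable. The advertiser wins when $v>\theta_i\cdot u$. Its expected consumption and its allowance per impression are
$$
c_i(\theta)=\mathbb E\big[u\,\mathbf 1\{v>\theta_i\cdot u\}\big],\qquad b_i=(B_i/T,0,\dots,0).
$$

We make three assumptions.

- **(A1) Fluid market.** Logs and realized consumption are replaced by their expectations. There is no sampling error and no outside shock.
- **(A2) Regular equilibrium.** There is $\theta^*>0$ with $c_i(\theta^*)=b_i$ for all $i$, after strictly slack constraints are deleted. Near $\theta^*$, ties have probability zero and each $c_i$ is $C^1$. At $\theta^*$, the matrices $D_i=\partial c_i/\partial\theta_i$ and $I-M$ are invertible, where
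$$
M_{ii}=0,\qquad M_{im}=-D_i^{-1}\,\partial c_i/\partial\theta_m\quad(m\ne i).
$$
The block matrix $M$ is the **best-response Jacobian**.
- **(A3) Periodic billing.** A campaign can be stopped only at finitely many fixed report times, and budgets reset daily. Near equilibrium, no report before midnight shows an exhausted budget, so no campaign is stopped.

The logs forecast the consumption in slot $l$ of day $d$ as
$$
\hat c_{i,l}(\theta_i)=\sum_{h=1}^Lp_h\,c_i(\theta_i,\theta^{d-h}_{-i,l}).
$$
In slot $j$, the receding horizon rule chooses $\theta^d_{i,j}$ so that
$$
\sum_{l<j}c_i(\theta^d_l)+\sum_{l\ge j}\hat c_{i,l}(\theta^d_{i,j})=Kb_i. \tag{1}
$$
This is the first-order condition of the LP's convex dual. At equilibrium, the dual Hessian is $-(K-j+1)D_i$, which is nonsingular. So near equilibrium (1) has a $C^1$ solution, and that solution is the unique dual optimum.

Solving (1) for $j=1,\dots,K$ defines a $C^1$ **day map** on the parameters of the last $L$ days. Let $\rho_K$ be the spectral radius of its Jacobian at equilibrium. We call the market **stable** if $\rho_K<1$ and **unstable** if $\rho_K>1$.

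By Lyapunov's linearization theorem, these terms describe the nonlinear system. In a stable market, all nearby histories converge geometrically. In an unstable market, there are arbitrarily small perturbations that eventually leave a fixed neighborhood of the equilibrium.

### 2.3 The Uniform Market

The market $U_n$, $n\ge2$, has budgets only, $p^{\rm CTR}=1$, and independent values uniform on $[0,1]$. Advertiser $i$ bids $\mu_iv$, where $\mu_i=1/\alpha_i$. Integration by parts gives its spend:
$$
s_i(\mu)=\mu_i\int_0^1(2t-1)\prod_{m\ne i}\min\{1,\mu_it/\mu_m\}\,dt .
$$
This function is $C^1$ by dominated convergence. Where $\mu_i$ is the smallest multiplier, it equals
$$
\frac{n-1}{n(n+1)}\cdot\frac{\mu_i^n}{\prod_{m\ne i}\mu_m}.
$$
We choose equal budgets so that $\mu^*=\mathbf 1$. The own elasticity of spend is then $n$, and every cross elasticity is $-1$. Hence $M=(\mathbf 1\mathbf 1^\top-I)/n$, with eigenvalues $(n-1)/n$ and $-1/n$.

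## 3 STRUCTURE OF THE DAY MAP

### 3.1 Linearization

Let $x^d$ stack the deviations $\theta^d_j-\theta^*$ over the slots, and put $\tilde x=\sum_hp_hx^{d-h}$.

**Lemma 3.1.** *The linearized day map is*
$$
x^d=(\Pi\otimes M)\,\tilde x+(G\otimes M)(x^d-\tilde x), \tag{2}
$$
*where $G_{jl}=1/(K-l)$ for $l<j$, and $G_{jl}=0$ otherwise.*

*Proof.* Put $\xi_l=Mx^d_l$ and $\tilde\xi_l=M\tilde x_l$. Differentiating (1) and multiplying by $D_i^{-1}$ gives
$$
\sum_{l<j}(x^d_l-\xi_l)+(K-j+1)x^d_j-\sum_{l\ge j}\tilde\xi_l=0 .
$$
For $j=1$, this says $x^d_1=\frac1K\sum_l\tilde\xi_l$. Subtracting consecutive equations gives $x^d_{j+1}-x^d_j=(\xi_j-\tilde\xi_j)/(K-j)$. ∎

The first term of (2) is the morning's plan. The second spreads each *surprise* $\xi_l-\tilde\xi_l$ over the remaining slots.

### 3.2 The Characteristic Equation

For any strictly lower triangular $K\times K$ matrix $G$, define the polynomial
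$$
Q(w)=\tfrac1K\,\mathbf 1^\top(I-wG)^{-1}\mathbf 1 .
$$

**Lemma 3.2.** *Let $G$ be strictly lower triangular and $z\neq0$. Then $1/z$ is an eigenvalue of the recursion (2) if and only if, for some eigenvalue $a$ of $M$,*
$$
(a-w)\,Q(w)=1,\qquad\text{where } w=w(z)=a\,(1-\varphi(z)). \tag{3}
$$

*Proof.* Substitute $x^d=z^{-d}x$, so that $\tilde x=\varphi(z)x^d$. A nonzero solution exists exactly when $\det(I-A\otimes M)=0$, where $A=\varphi\Pi+(1-\varphi)G$. Triangularizing $M$ factors this determinant as $\prod_a\det(I-aA)$.

Now $I-aA=(I-wG)-(a-w)\mathbf 1\mathbf 1^\top/K$ and $\det(I-wG)=1$. The rank-one determinant formula gives $\det(I-aA)=1-(a-w)Q(w)$. ∎

**Lemma 3.3.** *For the receding horizon rule, $(1-w)Q(w)=1-\psi_K(w)$. Hence, for $w\ne1$, equation (3) is equivalent to*
$$
(w-a)\,\psi_K(w)=1-a. \tag{4}
$$

*Proof.* The vector $f=(I-wG)^{-1}\mathbf 1$ satisfies $f_1=1$ and $f_{j+1}=f_j\,(1+w/(K-j))$. Thus $wf_K=K\psi_K(w)$.

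Every column of $G$ sums to 1, except the last, which is zero. Summing the entries of $f=\mathbf 1+wGf$ therefore gives $KQ=K+w(KQ-f_K)$. This is the first claim, and it implies
$$
(1-w)\,[1-(a-w)Q(w)]=(1-a)-(w-a)\psi_K(w). \tag{5}
$$
The second claim follows. ∎

## 4 TRADE-OFF IN THE RE-SOLVING FREQUENCY

### 4.1 Root Analysis

Fix the weights and a complex number $a\notin\{0,1\}$. Let $r_K(a)$ be the smallest modulus of a root $z$ of (3). An eigenvalue $a=0$ contributes no root, so $\rho_K$ is the maximum of $1/r_K(a)$ over the nonzero eigenvalues of $M$. Define
$$
r(a)=\min\{|z|:\operatorname{Re}w(z)\ge1\}.
$$

**Lemma 4.1.**

*(i) $r_K(a)\to r(a)$ as $K\to\infty$.*

*(ii) Suppose $0<a<1$ and $r(a)=1$, and the minimum is attained at a point $z_0$ with $w(z_0)\neq1$. Then $r_K(a)<1$ for all large $K$.*

*Proof.* Gauss's product formula [10] states that $K^{1-w}\psi_K(w)\to1/\Gamma(w)$ locally uniformly in $\mathbb C$.

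*Step 1: no roots to the left of the line $\operatorname{Re}w=1$.* On compact subsets of $\{\operatorname{Re}w<1\}$, $\psi_K\to0$ uniformly. So (4) has no solution there for large $K$, and $\liminf r_K(a)\ge r(a)$.

*Step 2: roots approach the line.* Fix $w_0\notin\{1,a\}$ with $\operatorname{Re}w_0=1$. On a small closed disc around $w_0$, and for large $K$, write
$$
\frac{1-a}{(w-a)K^{1-w}\psi_K(w)}=e^{\ell_K(w)},
$$
where the $\ell_K$ are holomorphic and uniformly bounded. Choose integers $N_K$ with $|2\pi N_K-\operatorname{Im}w_0\log K|\le\pi$. Every solution of
$$
(w-1)\log K-2\pi\mathrm iN_K-\ell_K(w)=0
$$
solves (4). The left side differs from $(w-w_0)\log K$ by a bounded function. Rouché's theorem therefore gives a solution $w_K=w_0+O(1/\log K)$. Taking real parts,
$$
(\operatorname{Re}w_K-1)\log K\longrightarrow\log\left|\frac{(1-a)\,\Gamma(w_0)}{w_0-a}\right|. \tag{6}
$$

*Step 3: proof of (i).* Note that $w(0)=a$, and that $w(\cdot)$ is an open map.

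If $\operatorname{Re}a\le1$, then $r(a)$ is attained at some $z_0$ with $\operatorname{Re}w(z_0)=1$. The image of any open neighborhood of $z_0$ contains a point $w_0$ as in Step 2. It therefore contains $w_K$ for large $K$, which gives $\limsup r_K(a)\le r(a)$.

If $\operatorname{Re}a>1$, then $r(a)=0$, and $|\psi_K|\to\infty$ uniformly near $a$. By Rouché's theorem, $w-a=(1-a)/\psi_K(w)$ has a solution tending to $a$. Hence $r_K(a)\to0$.

*Step 4: proof of (ii).* The nonconstant harmonic function $\operatorname{Re}w$ attains its maximum over the closed unit disc, namely 1, at $z_0$. Its tangential derivative there is zero, and its radial derivative is positive by Hopf's lemma. Thus $z_0w'(z_0)$ is a positive real number.

Apply Step 2 with $w_0=w(z_0)$, and let $z_K$ be the preimage of $w_K$ near $z_0$. Then
$$
|z_K|=1+\frac{\operatorname{Re}w_K-1}{z_0w'(z_0)}+O(\log^{-2}K).
$$
The limit in (6) is negative, because $|\Gamma(w_0)|\le\Gamma(1)=1$ and $|w_0-a|>1-a$. So $|z_K|<1$ for large $K$. ∎

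### 4.2 The Stability Threshold

**Theorem 4.2.** *Assume (A1)–(A3) and $L=1$.*

*(i) $\rho_1=\rho(M)$.*

*(ii) If $\rho(M)\le1/2$, the market is stable for every $K$.*

*(iii) With division by zero read as $+\infty$,*
$$
\lim_{K\to\infty}\rho_K=\max_{a\in\operatorname{spec}M}\frac{|a|}{(1-\operatorname{Re}a)_+}.
$$

*Proof.* Here $w=a(1-z)$. For $K=1$ we have $Q=1$, so (3) reads $az=1$. This proves (i).

For (ii), suppose (3) has a root with $|z|\le1$. By (5), this root satisfies (4). We have $|w|\le1$, so $|\psi_K(w)|\le|w|\le1$. We also have $|w-a|\le1/2\le|1-a|$. Equation (4) forces equality throughout, so $a=1/2$ and $w=1$. But then $(a-w)Q(w)=-Q(1)/2<0$, contradicting (3).

For (iii), apply Lemma 4.1(i) with $r(a)=(1-\operatorname{Re}a)_+/|a|$. ∎

The limiting stability region is $(\operatorname{Im}a)^2<1-2\operatorname{Re}a$. Frequent re-solving thus stabilizes every negative eigenvalue, however large. It destabilizes every eigenvalue in $(1/2,1)$, and the next result shows when such eigenvalues occur.

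**Corollary 4.3.** *Let $L=1$, and consider a budget-only market satisfying (A1)–(A3). Suppose that the advertisers set all prices, so that spend $s(\mu)$ is homogeneous of degree one. Suppose also that $\partial s_i/\partial\mu_m\le0$ at equilibrium for $m\ne i$. Let $\eta_i=\partial\log s_i/\partial\log\mu_i$ there. Then $\rho_1<1$, while*
$$
\min_i\eta_i-1\ \le\ \lim_{K\to\infty}\rho_K\ \le\ \max_i\eta_i-1 .
$$
*If all $\eta_i\le2$, the market is stable for every $K$. If all $\eta_i>2$, it is unstable for all large $K$. In $U_n$, $\rho_1=(n-1)/n$ and $\rho_K\to n-1$.*

*Proof.* In the coordinates $\log\mu_i$, the matrix $M$ is nonnegative. By Euler's identity, its row sums are $1-1/\eta_i<1$. By Perron–Frobenius, $\rho(M)$ is an eigenvalue, and it lies between the smallest and largest row sums. The maximum in Theorem 4.2(iii) therefore equals $\rho(M)/(1-\rho(M))$. All claims now follow from Theorem 4.2. ∎

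In these markets, the absolute cross elasticities of advertiser $i$ sum to $\eta_i-1<\eta_i$. So every one of them has own-spend dominance [1] at equilibrium.

### 4.3 An Exact Test for Finite $K$

Let $L=1$ and $1/2<a<1$. Put $F(w)=(w-a)\psi_K(w)/(1-a)$. On the semicircle $w=a(1+e^{\mathrm it})$, $0\le t<\pi$, a continuous argument of $F$ is
$$
\Theta(t)=t+\sum_{k=0}^{K-1}\arg(w+k).
$$

**Theorem 4.4.** *The function $\Theta$ is concave, and there is a unique $t_c\in(0,\pi)$ at which $|F|=1$. If $\Theta(t_c)\notin2\pi\mathbb Z$, then (3) has exactly $2\lfloor\Theta(t_c)/2\pi\rfloor$ roots with $|z|<1$, counted with multiplicity, and none with $|z|=1$.*

*Proof.* With $s=a/(a+k)\le1$,
$$
\frac{d}{dt}\arg(w+k)=\frac12-\frac{1-s^2}{2(1+s^2+2s\cos t)} .
$$
This is nonincreasing in $t$, so $\Theta$ is concave.

Each $|w+k|$ strictly decreases in $t$, and $|w-a|=a$. So $|F|$ decreases strictly from $F(2a)>1$ to $0$, which determines $t_c$.

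Now follow $F-1$ around the full circle, using conjugate symmetry. On $|t|\le t_c$, write $F-1=F\,(1-1/F)$. On the other arc, write $F-1=-(1-F)$. In each case the last factor stays in the right half-plane.

Let $\Theta'\in(0,2\pi)$ be $\Theta(t_c)$ modulo $2\pi$. Since $\arg(1-e^{\mathrm i\Theta'})=(\Theta'-\pi)/2$, the total change of argument is $2\Theta(t_c)+2(\pi-\Theta')$. So $F-1$ has $1+2\lfloor\Theta(t_c)/2\pi\rfloor$ zeros in $|w-a|<a$.

One of these zeros is $w=1$. By (5) and $1+(1-a)Q(1)>0$, it is simple and does not solve (3). The others are exactly the roots of (3). ∎

## 5 TRACKING AND LOG-PROCESSING MECHANISMS

### 5.1 A Limit on Tracking

We now allow a general intraday controller in $U_5$. A **rule** sets an advertiser's multiplier in slot $j$ from the rivals' multipliers in all of yesterday's slots and in today's earlier slots. We require it to be $C^1$ near equilibrium and invariant under relabeling the rivals. These inputs determine yesterday's logged prices and today's spend so far, so smooth feedback on either is covered.

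A rule is **replay-exact** if, whenever the rivals repeat yesterday's profile, it plays the constant multiplier that is optimal in hindsight. The receding horizon rule is replay-exact. It stays so under any added tracker that makes no correction while spend matches the replayed plan.

Let $x$ be the advertiser's vector of log-multipliers. Let $\xi_l=\frac15\sum_{m\ne i}\log\mu_{m,l}$, and let $\tilde\xi_l$ be its value yesterday. By symmetry and causality, a rule linearizes to $x=P\tilde\xi+G\xi$, with $G$ strictly lower triangular. Replay-exactness gives $P+G=\Pi$, so
$$
x=\Pi\tilde\xi+G(\xi-\tilde\xi).
$$
Advertisers using the rule therefore obey (2) with the rule's own $G$. Define its **gain** and **leak** by
$$
\gamma=\|G\|_2,\qquad\delta=\|G^\top\mathbf 1-\mathbf 1\|_2/\sqrt K .
$$
The gain is the largest ratio of bid correction to surprise, both in root mean square. The first-order relative budget error is $\frac5K\mathbf 1^\top(G-I)(\xi-\tilde\xi)$. So $5\delta$ is the worst budget error per unit of root-mean-square surprise. We write $\|G\|_1$ for the largest absolute column sum.

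We use two **test markets**. In the first, all five advertisers of $U_5$ follow the rule. In the second, four follow it and the fifth keeps $\mu=1$. The two have identical logs at equilibrium.

**Theorem 5.1.** *For every $\Lambda\ge1$ there is $\kappa<\infty$, independent of $K$, with the following property. Every replay-exact rule with*
$$
\min\{\|G\|_1,\|G\|_2\}\le\Lambda\qquad\text{and}\qquad\delta<(2+\gamma)^{-\kappa}
$$
*makes at least one test market unstable.*

*Proof.* Suppose not. Then for every integer $\nu\ge1$ there is a rule, with any number of slots, that satisfies the norm bound, has $\delta<(2+\gamma)^{-\nu}$, and makes neither market unstable. Let $Q_\nu(w)=\sum_kq_kw^k$ be its polynomial, where $q_k=\mathbf 1^\top G^k\mathbf 1/K$.

We have $q_0=1$ and $|q_k|\le\Lambda^k$. For $k\le\nu$, Cauchy–Schwarz gives
$$
|q_{k+1}-q_k|=\tfrac1K\big|(G^\top\mathbf 1-\mathbf 1)^\top G^k\mathbf 1\big|\le\delta\gamma^k\le2^{k-\nu}.
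$$
So each coefficient tends to 1. By dominated convergence,
$$
Q_\nu(w)\to\frac1{1-w}\qquad\text{for }|w|<1/\Lambda. \tag{7}
$$

The two markets have best-response eigenvalues $a'=4/5$ and $a=3/5$. The disc $|w-a|<a$ lies inside the disc $|w-a'|<a'$. By Lemma 3.2, neither $(a-w)Q_\nu$ nor $(a'-w)Q_\nu$ takes the value 1 on the connected open set
$$
\Omega=\{w:|w-a|<a\}\setminus\{a,a'\}.
$$
Define the polynomial
$$
f_\nu=\frac{(a'-w)\,[(a-w)Q_\nu-1]}{a-a'},\qquad\text{for which}\qquad f_\nu-1=\frac{(a-w)\,[(a'-w)Q_\nu-1]}{a-a'} .
$$
Thus $f_\nu$ omits 0 and 1 on $\Omega$. Montel's theorem [10] states that such a sequence has a subsequence converging locally uniformly, either to a holomorphic function or to $\infty$.

The open set $\Omega\cap\{|w|<1/\Lambda\}$ is nonempty. By (7), the limit there is
$$
\frac{(a'-w)(a-1)}{(a-a')(1-w)} .
$$
So the limit is holomorphic on $\Omega$. By the identity theorem, it equals this expression on $\Omega\setminus\{1\}$. But $1\in\Omega$, and the expression has a pole at 1. This is a contradiction. ∎

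Consider replay-exact rules that are stable in both markets. If their gain is bounded, their leak is bounded away from zero. If $\|G\|_1$ is bounded and $\delta\le K^{-1/2}$, their gain is at least $K^{1/(2\kappa)}-2$. Table 2 shows that each of the four requirements is needed for the conflict.

**Table 2: Giving up one requirement at a time**

| Rule | Replay-exact | Gain | Leak | Both test markets stable |
|---|---|---|---|---|
| Receding horizon | yes | $\le2$ | $K^{-1/2}$ | **no**, for large $K$ |
| Solve in slot 1 only | yes | $0$ | $\mathbf 1$ | yes |
| Solve in slots 1 and $K$ only | yes | $\boldsymbol{\sqrt{K-1}}$ | $K^{-1/2}$ | yes |
| Pooled log (Section 5.2) | **no** | $\le2$ | $K^{-1/2}$ | yes |

The bound $\gamma\le2$ is Hardy's inequality, since $G^\top$ takes tail averages. In the third row, $G_{Kl}=1$ for $l<K$ and all other entries vanish. So $Q=1+qw$ with $q=1-1/K$, and the eigenvalues solve
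$$
\lambda^2-a(1+qa)\lambda+qa^2=0.
$$
For real $|a|<1$, this quadratic is positive at $\lambda=\pm1$ and has constant term in $[0,1)$. Both roots therefore lie in the open unit disc.

### 5.2 Discarding the Time Stamps

The **pooled rule** uses all of yesterday's log at each solve, rescaled to the remaining traffic. That is, it replaces each $\hat c_{i,l}$ in (1) by $\frac1K\sum_{l'}\hat c_{i,l'}$.

**Theorem 5.2.** *Assume (A1)–(A3) and $L=1$. Under the pooled rule,*
$$
\rho_K=\max_{a\in\operatorname{spec}M}|\psi_K(a)| .
$$
*If $\rho(M)<1$, the market is stable for every $K$. In that case $\rho_K$ is nonincreasing in $K$, and $\rho_K=O(K^{\rho(M)-1})$.*

*Proof.* Lemma 3.1 holds with $\tilde x=(\Pi\otimes I)x^{d-1}$. After triangularizing $M$, the Jacobian has diagonal blocks $a(I-aG)^{-1}(I-G)\Pi$. Each has rank at most one.

Since $a(I-G)=(I-aG)-(1-a)I$, the trace of this block is $1-(1-a)Q(a)$. By Lemma 3.3, this equals $\psi_K(a)$, which proves the formula.

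Finally, $\psi_1(a)=a$ and $|\psi_{K+1}(a)|=|\psi_K(a)|\,|a+K|/(K+1)$. This gives stability and monotonicity when $|a|<1$. Gauss's formula gives the rate. ∎

Against fixed i.i.d. prices, the pooled and time-stamped rules coincide in the fluid model. In the self-generated market $U_n$, their daily factors tend to $0$ and $n-1$, respectively.

### 5.3 Averaging Several Days

A platform that keeps the time stamps can instead average $L$ daily logs.

**Theorem 5.3.** *Consider $U_n$ with $n\ge3$, under the receding horizon rule with fixed weights.*

*(i) If $L\ge n$, the weights $p_h=\frac{2(L+1-h)}{L(L+1)}$ give stability for all large $K$.*

*(ii) If $L\le n-1$, every choice of weights gives instability for all large $K$.*

*(iii) If $n\ge6$, then for every $L$, equal weights give instability for all large $K$.*

*Proof.* For $a=-1/n$, we have $\operatorname{Re}w\le0$ on the closed unit disc, so $r(a)>1$. For $a=(n-1)/n$,
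$$
1-\operatorname{Re}w(z)=\frac{1+(n-1)\operatorname{Re}\varphi(z)}{n}.
$$
Let $m_\varphi=\min_{|z|\le1}\operatorname{Re}\varphi$, which is attained on the unit circle. By Lemma 4.1(i), the market is stable for large $K$ if $m_\varphi>-1/(n-1)$. It is unstable for large $K$ if $m_\varphi<-1/(n-1)$.

(i) On the unit circle, these weights give the Fejér kernel:
$$
1+L\operatorname{Re}\varphi(z)=\frac{|1+z+\dots+z^L|^2}{L+1}\ge0. \tag{8}
$$
Thus $m_\varphi\ge-1/L>-1/(n-1)$.

(ii) Pad the weights with zeros so that $L=n-1\ge2$. Only the case $m_\varphi\ge-1/L$ remains. In that case $1+L\operatorname{Re}\varphi$ is a nonnegative trigonometric polynomial of degree at most $L$.

The values of $\varphi$ at the $(L+1)$-th roots of unity sum to zero, and $\varphi(1)=1$. So this trigonometric polynomial sums to zero over the other $L$ roots, and it has a double zero at each. It also equals $L+1$ at $z=1$. Its difference from the Fejér kernel therefore has $2L+1$ zeros with multiplicity, and vanishes identically.

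The weights are thus given by the formula in (i), and $r(a)=1$. At $z_0=e^{2\pi\mathrm i/(L+1)}$, direct summation gives
$$
\varphi(z_0)=\frac{2z_0}{L(1-z_0)}=\frac1L\Big(-1+\mathrm i\cot\frac{\pi}{L+1}\Big).
$$
Hence $\operatorname{Re}w(z_0)=1$, and $w(z_0)\ne1$ because $L\ge2$. Lemma 4.1(ii) gives instability.

(iii) At $t=3\pi/(2L+1)$,
$$
\operatorname{Re}\varphi(e^{\mathrm it})=\frac1L\left(\frac{\sin((L+\frac12)t)}{2\sin(t/2)}-\frac12\right)<-\frac1{Lt}<-\frac2{3\pi}<-\frac15 .
$$
So $m_\varphi<-1/(n-1)$ whenever $n\ge6$. ∎

## 6 EVALUATION AT THE 15-MINUTE CYCLE

A limit in $K$ need not describe practical settings. We therefore apply Theorem 4.4 at the frequency used in [3], to its re-solving layer alone.

**Theorem 6.1.** *For $K=96$ and $L=1$, the receding horizon rule makes $U_n$ unstable for every $8\le n\le40$.*

*Proof.* Take $a=(n-1)/n\in[7/8,39/40]$. Write points of the semicircle as $w=\sigma+\mathrm i\tau$. Then $|w|^2=2a\sigma$ and $|F|=(n-1)|\psi_{96}(w)|$.

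*Locating $t_c$.* For $0\le\sigma\le1$,
$$
(1+1/k)^\sigma\le|1+w/k|\le\exp\!\big(\sigma/k+|w|^2/(2k^2)\big).
$$
Multiplying over $k\le95$, and using $\sum_{k\le95}1/k<5.137$, gives
$$
|w|\,96^{\sigma-1}\le|\psi_{96}(w)|\le\frac{|w|}{96}\exp\!\big(5.137\,\sigma+\pi^2|w|^2/12\big).
$$
At $\sigma=0.6$ we have $|w|>1$, so $|F|>7\cdot96^{-0.4}>1$. At $\sigma=0.2$ we have $|w|^2\le0.39$, so $|F|<39\cdot0.0251<1$. Thus $t_c$ lies between these two points.

*Bounding the phase.* Since $t=2\arg w$,
$$
\Theta=3\arctan\frac\tau\sigma+\sum_{k=1}^{95}\arctan\frac{\tau}{k+\sigma}.
$$
This increases with $\tau$, and $\tau^2\ge7\sigma/4-\sigma^2$. For any $0<\tau_0\le\tau$, the inequality $\arctan s\ge s-s^3/3$ gives
$$
\Theta\ge3\arctan(\tau_0/\sigma)+\tau_0S_1-\tau_0^3S_3/3,
$$
where
$$
S_1=\log\frac{95+\sigma}{1+\sigma}+\frac1{2(1+\sigma)},\qquad S_3=\frac1{(1+\sigma)^3}+\frac1{2(1.5+\sigma)^2}.
$$
Here $S_1\le\sum_k(k+\sigma)^{-1}$ and $S_3\ge\sum_k(k+\sigma)^{-3}$, by the trapezoid and midpoint inequalities for convex functions. Table 3 evaluates the bound.

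**Table 3: Phase bounds at the two endpoints**

| $\sigma$ | $\tau_0$ | $3\arctan(\tau_0/\sigma)$ | $\tau_0S_1$ | $\tau_0^3S_3/3$ | $\Theta$ |
|---|---|---|---|---|---|
| 0.2 | 0.556 | $>3.676$ | $>2.663$ | $<0.044$ | $>6.295$ |
| 0.6 | 0.830 | $>2.834$ | $>3.654$ | $<0.069$ | $>6.419$ |

Both values exceed $2\pi$, so concavity gives $\Theta(t_c)>2\pi$. Since $\tau<1$, we also have $\Theta<3\pi/2+5.137<4\pi$. By Theorem 4.4, the day map has two eigenvalues outside the unit circle. ∎

Each of these markets is stable with one solve per day. Each is also stable with 96 solves on the pooled log.

## 7 RELATED WORKS

**Optimization-based works:** The bid formula, the time-stamped re-solving rule and the tracking layer studied here come from [3]. Regret guarantees are known for LP re-solving [9] and for pacing from one historical trace [6]. These works treat the arrivals as exogenous, so the forecast does not depend on the algorithm's past output.

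**Dynamics-based works:** Borgs et al. [8] introduced a day-by-day bid adjustment process. Balseiro and Gur [5] proved convergence of adaptive pacing under strong monotonicity. The closest work is that of Afiouni and Kroer [1], which explicitly sets aside how expenditure plans are determined. The scaling identity used in Corollary 4.3 also appears there. Our results show that own-spend dominance at equilibrium does not ensure even local convergence once plans are replayed from logs.

On the negative side, cycles and chaos are known for multiplier-adjustment dynamics [2, 13]. Yang, Kumar and Kroer [16] rule out efficient joint no-regret bidding on worst-case instances, under a complexity assumption. Theorem 5.1 concerns a narrower class of rules, but it is unconditional. It also holds in markets where the equilibrium is explicit and best response converges locally.

**Control-based works:** Roozbehani, Dahleh and Mitter [15] study instability caused by forecast feedback in electricity pricing. Recursion (2) is a linear repetitive process in the sense of [14], and Theorem 4.4 is a Nyquist-type argument. Treating simultaneous stabilization through omitted values of analytic functions is an idea we take from Blondel [7]. The extremal property of (8) is due to Fejér [12]. Dmitrishin and Khamitova [11] used related extremal polynomials to design delayed feedback.

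## 8 CONCLUSION

When advertisers replay logs that they generated together, frequent re-solving can destabilize a stable market. The threshold for a real best-response eigenvalue is $1/2$. Replay-exact controllers cannot avoid the effect in both test markets while keeping bounded gain and vanishing budget error. Pooling the log removes it.

These conclusions are local. We do not determine where an unstable market goes or how much value it loses. Stopping a campaign at the instant its budget runs out makes the day map nonsmooth, and that case is not covered. The pooled rule relies on i.i.d. traffic, so finding its counterpart for markets with real time-of-day effects remains open.
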